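\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\DKL}{D_{\mathrm{KL}}}
\newcommand{\Pn}{\hat{P}_n}
\newcommand{\Rn}{\widehat{R_\Theta(D)}_n}

\begin{document}
\title{An Elementary Proof of Strong Consistency for Neural Estimation of the Rate-Distortion Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic requirement on a sample-based estimate of the rate-distortion function is that it converge to the true value. Lei, Hassani, and Saeedi Bidokhti gave such a guarantee for their neural estimator, NERD, under Lipschitz distortion. Their proof combines Wasserstein estimates, the implicit function theorem, universal approximation of distributions, and a consistency theorem for parametric plug-in estimators. We give a short, self-contained proof that uses none of these. It rests on one observation: if a reproduction distribution dominates $c$ times another, then using it in place of the other costs at most $\log(1/c)$, at every source point and every slope. Applied to a staircase network, this gives the upper bound. Applied to a mixture, it gives the lower bound. The only probabilistic input is the strong law of large numbers. The proof needs no moment or compactness assumption. It covers every distortion level except the single possible discontinuity of the rate-distortion function, where the assertion is false in general.
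\end{abstract}

\section{Introduction}

To judge a lossy compressor against the theoretical optimum, one needs the rate-distortion function of a source that is usually known only through samples. For a source $X\sim P_X$ on $\RR^m$ and a distortion measure $\dist:\RR^m\times\RR^m\to[0,\infty)$, this function is
\begin{equation}
    R(D):=\inf\{I(X;Y):\ \EE[\dist(X,Y)]\le D\},\qquad D\ge0,
\end{equation}
where the infimum runs over channels from $X$ to $Y$ and $\inf\emptyset=\infty$. Lei, Hassani, and Saeedi Bidokhti \cite{nerd} estimate $R(D)$ by minimizing an empirical dual objective over the output distributions of a generative network. Their main theorem \cite[Thm.~1]{nerd} asserts that this estimator, NERD, converges to $R(D)$ almost surely when $\dist$ is Lipschitz and the latent distribution has a density. This paper proves that theorem by elementary means.

\subsection{The Detour Through the Population Objective}
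The proof in \cite{nerd} passes through the value that NERD would take if the samples were replaced by $P_X$. To compare this value with $R(D)$, it approximates a good reproduction distribution by a network in Wasserstein distance. It then controls the change in the objective by Kantorovich--Rubinstein duality, and the change in the optimal slope by the implicit function theorem and the duality theory of \cite{dembo}. To compare the same value with the estimator, it invokes the parametric consistency theorem of Harrison and Kontoyiannis \cite{hk}. That theorem is proved by epigraphical convergence, and it assumes a relatively compact sequence of near-minimizers.

We compare the estimator with $R(D)$ directly. Besides being shorter, this reaches sources that the detour cannot: under the hypotheses of the theorem, the population value can be infinite while $R(D)$ is finite (Example~\ref{ex:cauchy}).

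\subsection{Related Work}
Apart from \cite{nerd}, the closest work is \cite{hk}. We follow it in treating the upper and lower bounds separately, and the exceptional distortion level was identified there. The NERD theorem is restated in the survey \cite{survey}. It is carried over to semantic sources in \cite{li}, which refers to \cite{nerd} for the proof. The authors of \cite{yu} treat indirect source coding at a fixed slope, combining the approximation step of \cite{nerd} with a uniform law of large numbers over compact parameter sets. In \cite{wgd}, entropic optimal transport gives finite-sample bounds for related estimators at a fixed slope, under squared error and sub-Gaussian tails.

Several devices used below are borrowed. The fixed-slope form of the rate-distortion problem is classical \cite{csiszar}. The staircase network of Lemma~\ref{lem:net} is the one that Yang, Li, and Wang \cite{ylw} use to approximate discrete measures in Wasserstein distance; we extract a domination inequality from it instead. Comparing masses on small cubes is the usual route to uniform laws for equicontinuous classes, cf.\ \cite{rao}. Paying $\log(1/w)$ for a mixture component of weight $w$ is standard in universal coding, cf.\ \cite[Ch.~13]{ct}.

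\subsection{Contributions}
What is new here is the way these devices are combined.
\begin{itemize}
    \item We bound NERD from above by an inequality that holds at all slopes at once, so no optimal slope has to be found or tracked.
    \item We bound NERD from below uniformly over all reproduction distributions. A mixture over a partition of small entropy takes the place of compactness.
    \item We show that the same argument handles networks of fixed size, as well as squared-error distortion, which is used in the experiments of \cite{nerd} but is not Lipschitz.
\end{itemize}

\subsection{Notation}
Logarithms are natural, and $u_+=\max(u,0)$. The samples $X_1,X_2,\dots$ are i.i.d.\ with law $P_X$, and $\Pn=\frac1n\sum_{i=1}^n\delta_{X_i}$. The image of a measure $\mu$ under a map $f$ is $f_*\mu$, and $\mu\ge\nu$ means that $\mu(A)\ge\nu(A)$ for all Borel sets $A$. A channel $W$ has output law $W_x$ on input $x$, and $\mu W$ is the joint law of $(X,Y)$ when $X\sim\mu$. The symbol $\inf_Q$ ranges over all probability measures on $\RR^m$.

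\section{Problem Formulation}

For a reproduction distribution $Q$ and a slope parameter $s\ge0$, put
\begin{equation}
    g_{Q,s}(x):=-\log\int e^{-s\dist(x,y)}\,Q(dy)\ \in[0,\infty).
\end{equation}
If $\dist$ is $L$-Lipschitz in $x$, then $g_{Q,s}$ is $sL$-Lipschitz, because moving $x$ by $\delta$ changes the integrand by a factor of at most $e^{sL\delta}$. The definition also gives, for $c>0$, the domination inequality
\begin{equation}
    Q\ge cQ'\quad\Longrightarrow\quad g_{Q,s}\le g_{Q',s}+\log(1/c)\quad\text{for all } s\ge0.
    \label{eq:dom}
\end{equation}
The function $g_{Q,s}$ is tied to relative entropy by the following classical fact.

\begin{lemma}[Gibbs Variational Principle]
\label{lem:gibbs}
For probability measures $Q,V$ and measurable $f:\RR^m\to[0,\infty)$,
\begin{equation}
    -\log\int e^{-f}\,dQ\le \DKL(V\|Q)+\int f\,dV,
\end{equation}
with equality when $V$ is the probability measure $V^*$ proportional to $e^{-f}Q$.
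\end{lemma}
\begin{proof}
We may assume $V\ll Q$. Integrate the identity $\log\frac{dV}{dQ}+f=\log\frac{dV}{dV^*}-\log\int e^{-f}dQ$ against $V$, and use $\DKL(V\|V^*)\ge0$.
\end{proof}

We take two textbook facts from information theory \cite{pw}. First, if $(X,Y)\sim P_XW$, then
\begin{equation}
    \int \DKL(W_x\|Q)\,P_X(dx)\ge I(X;Y),\quad\text{with equality if $Q$ is the law of $Y$.}
    \label{eq:golden}
\end{equation}
Second, $R:[0,\infty)\to[0,\infty]$ is convex and nonincreasing. It is therefore continuous everywhere, except possibly at the single point $\inf\{D:R(D)<\infty\}$.

\section{Strong Consistency of the Neural Estimator}

Let $P_Z$ be a latent distribution on $\RR^l$, let $\{G_\theta\}_{\theta\in\Theta}$ be a class of networks from $\RR^l$ to $\RR^m$, and write $Q_\theta:=(G_\theta)_*P_Z$. Substituting $s=-\tilde\beta$ in the definition of \cite{nerd} gives the following.

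\begin{definition}[NERD \cite{nerd}]
The estimate of $R(D)$ from $n$ samples is
\begin{equation}
    \Rn:=\inf_{\theta\in\Theta}\ \sup_{s\ge0}\ \Big\{\int g_{Q_\theta,s}\,d\Pn-sD\Big\}.
    \label{eq:nerd}
\end{equation}
\end{definition}

In \cite{nerd} the class is specified in a footnote to the proof, as containing fully connected ReLU networks that are as wide and deep as needed. We use only \emph{shallow networks}, meaning ReLU networks with one hidden layer. These can be realized at any greater depth, since the ReLU fixes nonnegative vectors. The next two results are proved in Appendix~\ref{sec:proofs}.

\begin{theorem}[Strong consistency of NERD]
\label{thm:main}
Let $P_X$ be any distribution on $\RR^m$, let $P_Z$ have a Lebesgue density, and let $\dist$ be $L$-Lipschitz in each argument. If the class contains the shallow networks, then at every continuity point $D$ of $R:[0,\infty)\to[0,\infty]$,
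\begin{equation}
    \Rn\longrightarrow R(D)\quad\text{almost surely.}
\end{equation}
\end{theorem}

One may also read ``as wide and deep as needed'' as fixing an architecture once a tolerance is given. This version holds whenever a constant reproduction has finite expected distortion.

\begin{corollary}[Networks of fixed size]
\label{cor:fixed}
Let $P_X$, $P_Z$, $\dist$, and $D$ be as in Theorem~\ref{thm:main}, with $D>0$ and $\EE[\dist(X,0)]<\infty$. For each $\epsilon>0$ there is a shallow network $G$ such that every class containing $G$ satisfies
\begin{equation}
    R(D)\le\liminf_{n}\Rn\le\limsup_{n}\Rn\le R(D)+2\epsilon\quad\text{almost surely.}
\end{equation}
\end{corollary}

\subsection{Necessity of the Hypotheses}
The statement in \cite{nerd} does not specify a range of $D$. The one level that Theorem~\ref{thm:main} may omit cannot be included in general, as this adaptation of \cite[Sec.~III-D]{hk} shows.

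\begin{example}
Let $X$ be uniform on $\{0,1\}$, let $\dist(x,y)=|x|+|x-y|$, and let $D=1/2$. The constraint forces $Y=X$, so $R(D)=\log2$. Since $g_{Q,s}(x)\ge s|x|$ for every $Q$, we have $\Rn=\infty$ whenever the sample mean exceeds $1/2$. Almost surely, this happens infinitely often.
\end{example}

Likewise, the integrability condition cannot be dropped from Corollary~\ref{cor:fixed}.

\begin{example}
\label{ex:cauchy}
Let $X$ be Cauchy, let $Z$ be uniform on $[0,1]$, let $\dist(x,y)=|x-y|$, and let $D=2$. Since $R(1)\le H(\lfloor X\rfloor)<\infty$, the function $R$ is finite and continuous at $D$. Each network is bounded on $[0,1]$, say by $M_\theta$, so $g_{Q_\theta,s}(x)\ge s(|x|-M_\theta)$. Hence \eqref{eq:nerd} is infinite when $\Pn$ is replaced by $P_X$, even over all ReLU networks. For a fixed architecture with bounded parameters, $\sup_\theta M_\theta<\infty$, and so almost surely $\Rn=\infty$ for all large $n$.
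\end{example}

\section{Discussion and Open Problems}

\subsection{Squared-Error Distortion}
Theorem~\ref{thm:main} and Corollary~\ref{cor:fixed} also hold for $\dist(x,y)=\|x-y\|^2$. The Lipschitz condition enters the proof in two places. In both it can be replaced by the inequality $\|a+b\|^2\le(1+\gamma)\|a\|^2+(1+1/\gamma)\|b\|^2$, valid for $\gamma>0$.

In \eqref{eq:quant}, the choice $\gamma=1/k$ replaces $L/k$ by $(\dist(x,y)+2)/k$, whose mean still tends to zero. In Lemma~\ref{lem:ulln}, take the cubes so small that $s\dist(x',y)\le(1+\epsilon)s\dist(x,y)+\epsilon$ for all $y$ whenever $x$ and $x'$ share a cube. Jensen's inequality then gives $g_{Q,s}(x')\le(1+\epsilon)g_{Q,s}(x)+\epsilon$. The only effect is to divide the last expression in \eqref{eq:sampling} by $1+\epsilon$.

\subsection{Rates and Training}
Like the theorem of \cite{nerd}, our results concern the exact value of \eqref{eq:nerd}. They do not account for Monte Carlo integration over $P_Z$ or for the error of gradient descent, and they give no convergence rate. Our network spends two neurons per reproduction point, and it would be useful to know for which sources depth allows far fewer.

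\section{Conclusion}
The strong consistency of NERD follows from the strong law of large numbers, the Gibbs principle, and two uses of the domination inequality \eqref{eq:dom}. All that is required of the generators is that they nearly dominate every finitely supported distribution, and one hidden layer is enough for this.

\appendices
\section{Proofs}
\label{sec:proofs}

\begin{restated}[Theorem~\ref{thm:main}, restated]
Let $P_X$ be any distribution on $\RR^m$, let $P_Z$ have a Lebesgue density, let $\dist$ be $L$-Lipschitz in each argument, and let the class contain the shallow networks. If $R$ is continuous at $D$, then $\Rn\to R(D)$ almost surely.
\end{restated}

\begin{proof}
\emph{Upper bound.} We may assume $R(D)<\infty$. Fix $\epsilon>0$, and suppose first that $D>0$. By continuity, some channel $W$ has $I(X;Y)<R(D)+\epsilon$ and $\EE[\dist(X,Y)]<D$. Let $Q$ be the law of $Y$.

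Let $\phi:\RR^m\to\RR^m$ be measurable with finite range. Lemma~\ref{lem:net} below gives a shallow network $G$ with $G_*P_Z\ge e^{-\epsilon}\phi_*Q$. By \eqref{eq:dom}, and by Lemma~\ref{lem:gibbs} with $f(y)=s\dist(x,\phi(y))$,
\begin{equation}
    g_{G_*P_Z,s}(x)\le\epsilon+g_{\phi_*Q,s}(x)\le\epsilon+\DKL(W_x\|Q)+s\int\dist(x,\phi(y))\,W_x(dy)
\end{equation}
for all $x$ and all $s\ge0$. Averaging over the sample shows that
\begin{equation}
    \EE_{\Pn W}[\dist(X,\phi(Y))]\le D\quad\Longrightarrow\quad \Rn\le\epsilon+\frac1n\sum_{i=1}^n\DKL(W_{X_i}\|Q).
    \label{eq:upper}
\end{equation}
This bound does not depend on $\phi$. By \eqref{eq:golden} and the strong law, it tends almost surely to $\epsilon+I(X;Y)<R(D)+2\epsilon$. It remains to find, for each large $n$, some $\phi$ satisfying the premise of \eqref{eq:upper}.

By the strong law, almost surely $\EE_{\Pn W}[\dist(X,Y)]<D$ for all large $n$. Fix such an $n$. Let $\phi_k$ be a quantizer with finite range that moves each point of the ball $\|y\|\le k$ by at most $1/k$ and sends all other points to $0$. Then
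\begin{equation}
    \dist(x,\phi_k(y))\le\dist(x,y)+L/k+\dist(x,0)\,\mathbf{1}\{\|y\|>k\}.
    \label{eq:quant}
\end{equation}
The means of the last two terms under $\Pn W$ tend to zero as $k\to\infty$, so some $\phi_k$ satisfies the premise.

If $D=0$, take instead $W$ with $I(X;Y)<R(0)+\epsilon$ and zero distortion. Sort the points $y$ into finitely many classes according to the set $\{i\le n:\dist(X_i,y)=0\}$, and let $\phi$ send each class to one of its members. The premise then holds almost surely. In either case, letting $\epsilon\downarrow0$ along a sequence gives $\limsup_n\Rn\le R(D)$ almost surely.

\medskip
\emph{Lower bound.} Fix a real $r<R(D)$. There is an $s>0$ such that
\begin{equation}
    R(t)+st\ge r+sD\qquad\text{for all }t\ge0.
    \label{eq:line}
\end{equation}
This is trivial if $R\equiv\infty$. Otherwise, by continuity, $(D,r)$ lies outside the closure of the nonempty convex set $E=\{(t,u):t\ge0,\ u\ge R(t)\}$, so $\inf_E(at+bu)>aD+br$ for some $a,b$. We have $a,b\ge0$, because $E$ is closed under increasing either coordinate. As $t,u\ge0$ on $E$, we may increase $a$ and $b$ slightly and take $s=a/b$.

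Given any $Q$, consider the channel with $W_x$ proportional to $e^{-s\dist(x,\cdot)}Q$. The equality case of Lemma~\ref{lem:gibbs}, followed by \eqref{eq:golden} and \eqref{eq:line}, gives
\begin{equation}
    \int g_{Q,s}\,dP_X\ge I(X;Y)+s\,\EE[\dist(X,Y)]\ge r+sD,
\end{equation}
where the last step is trivial if the expected distortion is infinite. Now keep only this $s$ in \eqref{eq:nerd}, and enlarge the infimum to all $Q$. By Lemma~\ref{lem:ulln} below, almost surely
\begin{equation}
    \liminf_n\Rn\ge\liminf_n\,\inf_Q\int g_{Q,s}\,d\Pn-sD\ge\inf_Q\int g_{Q,s}\,dP_X-sD\ge r.
\end{equation}
Letting $r\uparrow R(D)$ along a sequence completes the proof.
\end{proof}

\begin{lemma}[Staircase Networks]
\label{lem:net}
Let $P_Z$ have a density, let $Q=\sum_{j=1}^Nq_j\delta_{y_j}$ be a probability measure with all $q_j>0$, and let $0<c<1$. Then $G_*P_Z\ge cQ$ for some shallow network $G$.
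\end{lemma}
\begin{proof}
The first coordinate $Z_1$ has no atoms, so we can cut the line into consecutive open intervals of probabilities $q_1,\dots,q_N$. Inside the $j$th, choose $[u_j,v_j]$ of probability at least $cq_j$. The network
\begin{equation}
    G(z)=y_1+\sum_{j=1}^{N-1}(y_{j+1}-y_j)\,\frac{(z_1-v_j)_+-(z_1-u_{j+1})_+}{u_{j+1}-v_j}
\end{equation}
equals $y_j$ whenever $z_1\in[u_j,v_j]$.
\end{proof}

\begin{lemma}[One-Sided Law of Large Numbers]
\label{lem:ulln}
Let $\dist$ be Lipschitz in $x$, fix $s>0$, and write $g_Q=g_{Q,s}$. Then, almost surely,
\begin{equation}
    \liminf_n\,\inf_Q\int g_Q\,d\Pn\ \ge\ J:=\inf_Q\int g_Q\,dP_X .
\end{equation}
\end{lemma}
\begin{proof}
Fix $0<\epsilon<1$. The functions $g_Q$ share a Lipschitz constant, so we can partition $\RR^m$ into a sequence of congruent cubes on each of which every $g_Q$ varies by at most $\epsilon$. Cut this sequence into nonempty finite blocks, numbered $k=0,1,\dots$, ending block $k$ once the remaining cubes have total probability at most $\epsilon^{k+1}$. The union $S_k$ of block $k$ is then bounded, and $P_X(S_k)\le\epsilon^k$. Put
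\begin{equation}
    a_k:=\inf_Q\int_{S_k}g_Q\,dP_X\in[0,\infty).
\end{equation}

Fix $K$. By the strong law, almost surely for all large $n$, each of the finitely many cubes $C\subseteq S_0\cup\dots\cup S_K$ has $\Pn(C)\ge(1-\epsilon)P_X(C)$. Since $g_Q\ge0$, summing over these cubes gives, for all $Q$ simultaneously,
\begin{equation}
    \int g_Q\,d\Pn\ge(1-\epsilon)\sum_CP_X(C)\inf_Cg_Q\ge(1-\epsilon)\Big(\sum_{k\le K}a_k-\epsilon\Big).
    \label{eq:sampling}
\end{equation}

To compare $\sum_ka_k$ with $J$, choose $Q_k$ with $\int_{S_k}g_{Q_k}\,dP_X\le a_k+\epsilon2^{-k}$. Form the mixture $\bar Q=\sum_kw_kQ_k$ with weights $w_k=(1-\epsilon)\epsilon^k$. Applying \eqref{eq:dom} with $\bar Q\ge w_kQ_k$ on each $S_k$, we obtain
\begin{equation}
    J\le\int g_{\bar Q}\,dP_X\le\sum_ka_k+2\epsilon+\sum_kP_X(S_k)\log\frac1{w_k}\le\sum_ka_k+\eta(\epsilon),
    \label{eq:mixing}
\end{equation}
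where $\eta(\epsilon)=2\epsilon+\log\frac1{1-\epsilon}+\frac{\epsilon}{(1-\epsilon)^2}\log\frac1\epsilon$ tends to zero with $\epsilon$.

Letting $K\to\infty$ in \eqref{eq:sampling} and using \eqref{eq:mixing}, we find that the limit inferior is almost surely at least $(1-\epsilon)(J-\eta(\epsilon)-\epsilon)$. This holds also when $J=\infty$. Finally, let $\epsilon\downarrow0$ along a sequence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
The lower bound above holds for every class, so we may assume $R(D)<\infty$. In the upper bound, integrate \eqref{eq:quant} against $P_XW$ instead of $\Pn W$. By dominated convergence, $\EE[\dist(X,\phi_k(Y))]<D$ for some deterministic $k$. By the strong law, this one quantizer almost surely satisfies the premise of \eqref{eq:upper} for all large $n$. Hence its network $G$ serves for all large $n$.
\end{proof}

\begin{thebibliography}{99}

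\bibitem{nerd}
E.~Lei, H.~Hassani, and S.~Saeedi Bidokhti, ``Neural estimation of the rate-distortion function with applications to operational source coding,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~3, no.~4, pp.~674--686, 2022, arXiv:2204.01612.

\bibitem{dembo}
A.~Dembo and I.~Kontoyiannis, ``Source coding, large deviations, and approximate pattern matching,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~6, pp.~1590--1615, 2002.

\bibitem{hk}
M.~T. Harrison and I.~Kontoyiannis, ``Estimation of the rate-distortion function,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~8, pp.~3757--3762, 2008. Section numbers refer to the longer version, arXiv:cs/0702018.

\bibitem{survey}
S.~Wu, S.~Xu, L.~Chen, Q.~Sun, H.~Wu, H.~Wu, and W.~Zhang, ``A survey of learn-to-compute paradigms for rate-distortion-type problems,'' arXiv:2607.05417, 2026.

\bibitem{li}
D.~Li, J.~Huang, C.~Huang, X.~Qin, H.~Zhang, and P.~Zhang, ``Fundamental limitation of semantic communications: Neural estimation for rate-distortion,'' arXiv:2401.01176, 2024.

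\bibitem{yu}
Z.~Yu, Q.~Sun, and W.~Zhang, ``Data-driven neural estimation of indirect rate-distortion function,'' arXiv:2410.09018, 2024.

\bibitem{wgd}
Y.~Yang, S.~Eckstein, M.~Nutz, and S.~Mandt, ``Estimating the rate-distortion function by Wasserstein gradient descent,'' in \emph{Advances in Neural Information Processing Systems}, 2023, arXiv:2310.18908.

\bibitem{csiszar}
I.~Csisz\'ar, ``On an extremum problem of information theory,'' \emph{Studia Sci. Math. Hungar.}, vol.~9, pp.~57--71, 1974.

\bibitem{ylw}
Y.~Yang, Z.~Li, and Y.~Wang, ``On the capacity of deep generative networks for approximating distributions,'' \emph{Neural Networks}, vol.~145, pp.~144--154, 2022, arXiv:2101.12353.

\bibitem{rao}
R.~Ranga Rao, ``Relations between weak and uniform convergence of measures with applications,'' \emph{Ann. Math. Statist.}, vol.~33, no.~2, pp.~659--680, 1962.

\bibitem{ct}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

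\bibitem{pw}
Y.~Polyanskiy and Y.~Wu, \emph{Information Theory: From Coding to Learning}. Cambridge University Press, 2024.

\end{thebibliography}

\end{document}
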